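# A Two-Point Proof of the Minimax Lower Bounds in High Dimensional Partially Linear Additive Models

Claude

*Autonomous unpublished manuscript*

Yu, Levine and Cheng stated minimax lower bounds for each component of a sparse partially linear additive model. We derive these bounds from one comparison of two hypotheses that differ in a single coordinate. The proof uses no Fano inequality, no packing set and no previously known minimax rate. Their statement leaves the joint law of the covariates unspecified, and its truth depends on that law. The sparse rate for the linear component and the classical rates for the smooth components are lower bounds under every law. The sparse lower bound for the smooth components holds, for every covariance matrix of the linear covariates, when the unspecified law is least favorable. We show that it is false for an arbitrary law, and in particular for independent covariates.

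*AMS 2000 subject classifications:* Primary 62C20; secondary 62G08, 62J05.
*Keywords:* High dimension; minimax lower bound; partially linear additive model; two-point method.

## 1. Introduction

Suppose that we observe $n$ independent copies of $(Y,X,Z,U)$, where

$$Y=X^T\beta_0+f_0(Z)+g_0(U)+\varepsilon. \tag{1.1}$$

Here $Z,U\in[0,1]$, and $\varepsilon\sim N(0,1)$ is independent of the covariates. The vector $\beta_0\in\mathbb R^p$ has at most $s_0$ non-zero entries. The functions satisfy $J_\alpha(f_0)\le L_1$, $J_\gamma(g_0)\le L_2$ and $\mathbb Ef_0(Z)=0$, where $J_\alpha^2(f)=\int_0^1(f^{(\alpha)})^2$ and $\alpha,\gamma$ are positive integers. We call such parameters *admissible*. Put

$$\delta_n=\frac{s_0}{n}\log\frac p{s_0}.$$

The main theorem of Yu, Levine and Cheng (2019, Theorem 2.2), henceforth YLC, concerns $X\sim N(0,\Sigma)$. It asserts that, uniformly over $\Sigma$ with unit diagonal, the minimax risks satisfy

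$$R_{\beta_0}\gtrsim\delta_n, \tag{1.2}$$

$$R_{f_0}\gtrsim\max\big(n^{-2\alpha/(2\alpha+1)},\delta_n\big),\qquad R_{g_0}\gtrsim\max\big(n^{-2\gamma/(2\gamma+1)},\delta_n\big). \tag{1.3}$$

These risks also depend on the law of $(Z,U)$ given $X$, which YLC do not specify. We prove (1.2) and the nonparametric terms of (1.3) for every such law. We prove all of (1.3) when this law is least favorable, for every $\Sigma$ and over the whole range of $(n,p,s_0)$ in YLC.

A qualification of this kind is necessary: **read as a claim about every law of the covariates, (1.3) is false.** If $X,Z,U$ are independent and $Z,U$ are uniform, we show that the minimax rate for $f_0$ is $n^{-2\alpha/(2\alpha+1)}$, however slowly $\delta_n$ tends to zero. The interaction described by YLC can nevertheless occur. We give a simple design, with $X$ conditionally Gaussian, in which the term $\delta_n$ is caused entirely by the unknown $\beta_0$.

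YLC quote (1.2) from Verzelen (2012), whose proof rests on Fano's lemma and a sparse packing; see also Raskutti et al. (2011). They quote the classical nonparametric bound as well, and use a further Fano and Varshamov–Gilbert argument for the remaining term. The shortest earlier proof of a bound like (1.2) known to us is that of Duchi and Wainwright (2013). It avoids packings by means of a generalized Fano inequality, a mutual information bound and a count of Hamming neighborhoods. Here all the terms follow from Lemma 2.1, whose proof needs only a likelihood ratio, Markov's inequality and an average.

The lemma belongs to the family of coordinatewise arguments begun by Assouad (1983). Tests with unequal weights were used under sparsity by Ji and Jin (2012), Arias-Castro et al. (2013) and Butucea et al. (2018), and Ndaoud (2019) derived estimation bounds from them. The Bernoulli prior usual in this approach must be truncated to respect the sparsity constraint. We avoid that step by comparing supports of adjacent sizes, a device used by Castro (2014) in adaptive sensing. Our contribution is to combine these ideas into one short statement that covers every component of (1.1). The counterexample is in the spirit of the oracle results of Horowitz et al. (2006) and, in high dimension, Gregory et al. (2021). We do not discuss the upper bounds of YLC for penalized least squares.

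**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_A$ for the indicator vector of a set $A$, and $Ph$ for $\int h\,dP$. The relation $a_n\gtrsim b_n$ means that $a_n\ge cb_n$ for all large $n$, and $a_n\asymp b_n$ means that this holds in both directions. Constants $c,C,C'$ may depend on $\alpha,\gamma,L_1,L_2$ and on the constant $\kappa$ of Section 2.2, but not on $n,p,s_0$ or $\Sigma$.

## 2. Main Results

Throughout, $1\le s_0\le p/2$ and $\delta_n\to0$. This includes both the polynomial and the subexponential regime of YLC.

### 2.1. Minimax Lower Bounds

A *design* is a law $P$ of $(X,Z,U)$. Its minimax risks are

$$R_{\beta_0}(P)=\inf_{\widehat\beta}\sup\mathbb E\|\widehat\beta-\beta_0\|^2,\qquad R_{f_0}(P)=\inf_{\widehat f}\sup\mathbb E\int_0^1(\widehat f-f_0)^2,$$

and likewise $R_{g_0}(P)$, where the suprema are over admissible parameters. Let $\mathcal S_p$ be the set of covariance matrices with unit diagonal. The least favorable reading of the risks in YLC is

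$$R_\bullet=\inf_{\Sigma\in\mathcal S_p}\ \sup_{P:\,X\sim N(0,\Sigma)}R_\bullet(P),\qquad \bullet\in\{\beta_0,f_0,g_0\}. \tag{2.1}$$

In (2.1) the estimator may depend on $P$. Treating $P$ as unknown can only increase the risk.

We begin with the lemma from which all the lower bounds follow.

**Lemma 2.1.** *Let $s,M$ be integers with $1\le s\le(M+1)/2$. Let $W_1,\dots,W_n$ be i.i.d., and let $\phi_1,\dots,\phi_M$ be functions such that*

$$n\,\mathbb E\phi_j^2(W_1)\le\log\frac{M+1}{s}\quad\text{for all }j.$$

*Draw $A\subset\{1,\dots,M\}$ by choosing its size to be $s-1$ or $s$ with equal probability, and then choosing uniformly among the sets of that size. Put*

$$Y_i=\sum_{j\in A}\phi_j(W_i)+\varepsilon_i,$$

*where the $\varepsilon_i$ are i.i.d. $N(0,1)$, and $A$, $(W_i)$, $(\varepsilon_i)$ are independent. Then every $\mathbb R^M$-valued function $\widehat\omega$ of $(W_i,Y_i)_{i\le n}$ satisfies*

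$$\mathbb E\|\widehat\omega-\mathbf 1_A\|^2\ge s/32.$$

The lemma makes no assumption on the correlations between the $\phi_j$. This is why the next theorem is uniform in $\Sigma$.

**Theorem 2.2.** *(i) For every design with $\mathbb EX_j^2\le1$ for all $j$,*

$$R_{\beta_0}(P)\ge\delta_n/32,\qquad R_{f_0}(P)\gtrsim n^{-2\alpha/(2\alpha+1)},\qquad R_{g_0}(P)\gtrsim n^{-2\gamma/(2\gamma+1)}.$$

*(ii) For every design with $\mathbb E(Z-U)^2\le1/(n\delta_n)$, both $R_{f_0}(P)\gtrsim\delta_n$ and $R_{g_0}(P)\gtrsim\delta_n$. Every law of $X$ extends to such a design, with $Z$ and $U$ each uniform.*

*The constants do not depend on $P$. Consequently, (1.2) and (1.3) hold for the risks (2.1).*

The designs in (ii) are hard because $Z$ and $U$ are close. The hypotheses of YLC's lower bound allow this, although Assumption A.4 of their upper bound does not. Thus (ii) proves the inequality, but does not show that $\beta_0$ is responsible for it. The following supplement, which is not needed for Theorem 2.2, gives a design in which it is.

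**Proposition 2.3.** *Let $Z,U,\xi_1,\dots,\xi_p$ be independent, with $Z,U$ uniform and $\xi_j\sim N(0,5/6)$. Put $X_j=\xi_j+U-Z$, so that $\mathbb EX_j=0$ and $\mathbb EX_j^2=1$. Then the risks of this design satisfy (1.2) and (1.3).*

If $\beta_0$ were known in this design, the classical nonparametric rates would be attainable, by Theorem 2.4 below with $\Sigma=0$. The loss comes from the need to estimate $\sum_j\beta_{0j}$. The difficulty of such dense linear functionals is known from Collier et al. (2017) and Cai and Guo (2017); we obtain what we need from Lemma 2.1 by the standard device of averaging over random signs. Note that $X$ is here Gaussian only conditionally on $(Z,U)$, and that its covariance matrix has an eigenvalue of order $p$.

### 2.2. Optimal Estimators under Regular Designs

We now show that (1.3) cannot be extended to all designs.

**Assumption R.** *For some covariance matrix $\Sigma$, possibly singular, the design $P$ has a density $w$ with respect to $P_0=N(0,\Sigma)\otimes\mathrm{Unif}[0,1]^2$. This density satisfies $1/\kappa\le w\le\kappa$ for a constant $\kappa$, and $Z$ is uniform under $P$.*

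Independent covariates correspond to $w=1$. For $\Sigma\in\mathcal S_p$, a dependent example with $X\sim N(0,\Sigma)$ is $w=1+(z-\frac12)\operatorname{sign}(x_1)$.

Our estimator is a one-step correction of a rough pilot fit, with the usual sample splitting. Write $W_i=(X_i,Z_i,U_i)$ and $N=\lfloor n/2\rfloor$. Let $\mathcal V$ be the set of functions $x^Tb+q_1(z)+q_2(u)$, where $b$ has at most $s_0$ non-zero entries and $q_1,q_2$ are polynomials of degree less than $\alpha,\gamma$, respectively. Let $\widetilde v$ minimize $\sum_{i\le N}(Y_i-v(W_i))^2$ over $\mathcal V$.

Divide $[0,1]$ into $m\asymp n^{1/(2\alpha+1)}$ equal cells. Consider the piecewise polynomials on these cells that have degree less than $\alpha$ and integral zero, and let $(e_k)$ be an orthonormal basis of this subspace of $L^2[0,1]$. Viewing $e_k$ as a function of $z$, define

$$\widehat f=\sum_k\widehat a_ke_k,\qquad \widehat a_k=P_0(\widetilde ve_k)+\frac1{n-N}\sum_{i>N}\frac{(Y_i-\widetilde v(W_i))\,e_k(Z_i)}{w(W_i)}. \tag{2.2}$$

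Define $\widehat g$ in the same way with $(U,\gamma)$ in place of $(Z,\alpha)$, but without the constraint on the integral. The estimators use $w$, as the definition of $R_\bullet(P)$ permits.

**Theorem 2.4.** *Under Assumption R,*

$$R_{f_0}(P)\asymp n^{-2\alpha/(2\alpha+1)},\qquad R_{g_0}(P)\asymp n^{-2\gamma/(2\gamma+1)},$$

*and $\widehat f,\widehat g$ attain these rates.*

For example, take $w=1$, $\Sigma=I_p$, $\alpha=\gamma=2$, $p=n^2$ and $s_0=\lfloor n^{1/3}\rfloor$. This design satisfies Assumptions A.1–A.5 of YLC. Yet $R_{f_0}(P)\asymp n^{-4/5}$, whereas $\delta_n\asymp n^{-2/3}\log n$.

**Remark.** The argument in Section A.1.1 of YLC uses no dependence between the covariates, so it must contain a gap. It places $m$ bumps of width $h_n$ at spacing $1/m$, and its choices of these parameters give

$$mh_n=(n^{2\alpha}\delta_n^{2\alpha+1})^{1/(4\alpha+1)}.$$

The bumps therefore overlap exactly when $\delta_n>n^{-2\alpha/(2\alpha+1)}$. The norm and divergence computations made there require disjoint supports.

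## APPENDIX

Section A.1 proves the lower bounds and relies on no outside result. Section A.2 proves Theorem 2.4, using two published inequalities that are stated in Section A.3.

### A.1. Proofs for Section 2.1

#### A.1.1. Proof of Lemma 2.1

***Proof.*** Put $K=(M+1)/s$, and write $\mathbb P_B$ for the law of the data when $A=B$. Fix a set $B$ of size $s-1$ and an index $j\notin B$. Let $B'=B\cup\{j\}$ and $v=(\phi_j(W_i))_{i\le n}$. Under $\mathbb P_{B'}$, the likelihood ratio is

$$\ell=\frac{d\mathbb P_{B'}}{d\mathbb P_B}=\exp\big(v^T\varepsilon+\|v\|^2/2\big).$$

By Markov's inequality, $\|v\|^2\le2\log K$ with probability at least $1/2$. Given $v$, symmetry shows that $v^T\varepsilon\le0$ with probability at least $1/2$. Hence $\mathbb P_{B'}(\ell\le K)\ge1/4$. Since $(x-1)^2+x^2\ge1/2$ for all $x$,

$$\mathbb E_{B'}(\widehat\omega_j-1)^2+K\,\mathbb E_B\widehat\omega_j^2=\mathbb E_{B'}\Big[(\widehat\omega_j-1)^2+\frac K\ell\,\widehat\omega_j^2\Big]\ge\frac18. \tag{A.1}$$

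Let $r_k$ be the average of $\mathbb E_S\|\widehat\omega-\mathbf 1_S\|^2$ over the sets $S$ of size $k$. Average (A.1) over all pairs $(B,j)$. Both $B$ and $B'$ are then uniform among the sets of their size. Given $B'$, the index $j$ is uniform on its $s$ elements. Given $B$, it is uniform on the $M-s+1\ge Ks/2$ indices outside $B$. Therefore

$$\frac{r_s}s+\frac{2r_{s-1}}s\ge\frac18,$$

and so $\mathbb E\|\widehat\omega-\mathbf 1_A\|^2=(r_s+r_{s-1})/2\ge s/32$. □

#### A.1.2. Proof of Theorem 2.2

***Proof.*** We apply Lemma 2.1 three times with $W=(X,Z,U)$. Each time, the maximum risk is at least the average risk over $A$.

*The linear component.* Take $M=p$, $s=s_0$ and $\phi_j=tX_j$, where $t^2=\log(p/s_0)/n$. This is model (1.1) with $\beta_0=t\mathbf 1_A$ and $f_0=g_0=0$. The choice $\widehat\omega=\widehat\beta/t$ gives

$$R_{\beta_0}(P)\ge t^2s_0/32=\delta_n/32.$$

*The nonparametric terms.* Let $c_j(z)=\sqrt2\cos(2\pi jz)$. Take $M=2s$ and $\phi_j=t(c_j-\mathbb Ec_j(Z))$, where

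$$t^2=\frac1{3n},\qquad s=\Big\lfloor\big(3nL_1^2/(4\pi)^{2\alpha}\big)^{1/(2\alpha+1)}\Big\rfloor.$$

Then $s\ge1$ for large $n$, and $n\mathbb E\phi_j^2(Z)\le2/3<\log2$. Let $\beta_0=0$, $g_0=0$ and $f_0=\sum_{j\in A}\phi_j$. These parameters are admissible, because $f_0$ is centered and

$$J_\alpha^2(f_0)=t^2\sum_{j\in A}(2\pi j)^{2\alpha}\le t^2s(4\pi s)^{2\alpha}\le L_1^2.$$

The $c_j$ are orthonormal in $L^2[0,1]$ and orthogonal to constants. With $\widehat\omega_j=t^{-1}\int\widehat fc_j$, Bessel's inequality gives $\int(\widehat f-f_0)^2\ge t^2\|\widehat\omega-\mathbf 1_A\|^2$. Hence

$$R_{f_0}(P)\ge s/(96n)\gtrsim n^{-2\alpha/(2\alpha+1)}.$$

The same argument applies to $g_0$, and (i) follows.

*The sparse term.* Let $L=\min(L_1,L_2)$ and

$$f^\theta(z)=\theta(z-\mathbb EZ),\qquad g^\theta(u)=-\theta(u-\mathbb EZ).$$

These functions are admissible for $|\theta|\le L$, and $f^\theta(Z)+g^\theta(U)=\theta(Z-U)$. Given $\widehat f$, let $\widehat\theta$ be its slope $12\int(z-\frac12)\widehat f(z)\,dz$, truncated to $[-L,L]$. By Cauchy–Schwarz,

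$$(\widehat\theta-\theta)^2\le12\int(\widehat f-f^\theta)^2\qquad\text{for }|\theta|\le L. \tag{A.2}$$

Take $M=s=1$ and $\phi_1=t(Z-U)$, where $t^2=\delta_n/2$. Then $t\le L$ for large $n$, and $n\mathbb E\phi_1^2\le1/2<\log2$. This is model (1.1) with parameters $(0,f^\theta,g^\theta)$ and $\theta=t\mathbf 1_A\in\{0,t\}$. The choice $\widehat\omega=\widehat\theta/t$ gives $12R_{f_0}(P)\ge\delta_n/64$. Using the slope of $-\widehat g$ gives the same bound for $g_0$.

It remains to exhibit the design. Divide $[0,1]$ into at least $\sqrt{n\delta_n}$ equal cells. Independently of $X$, pick a cell uniformly at random, and draw $Z$ and $U$ independently and uniformly from it. Then both are uniform on $[0,1]$, and $(Z-U)^2\le1/(n\delta_n)$. □

For invertible $\Sigma$, the model is identifiable under this design. Indeed, if $X^Tb+f(Z)+g(U)=0$ almost surely, then $b=0$ and $f$ is constant on each cell. Continuity and centering then force $f=g=0$.

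#### A.1.3. Proof of Proposition 2.3

***Proof.*** By Theorem 2.2(i), only the term $\delta_n$ in (1.3) needs proof. Apply Lemma 2.1 with $M=p$, $s=s_0$ and $W=(\xi,Z,U)$, taking $\phi_j=t\xi_j$ and $t^2=\log(p/s_0)/n$. Write $D=(W_i,Y_i)_{i\le n}$ and $\widehat\omega=\mathbb E(\mathbf 1_A\mid D)$.

Let $\sigma$ be uniform on $\{-1,1\}^p$ and independent of $(A,D)$. Define

$$X_{ij}=\sigma_j\xi_{ij}+U_i-Z_i,\qquad\beta_{0j}=t\sigma_j\mathbf 1\{j\in A\},\qquad\theta=t\sigma^T\mathbf 1_A.$$

Then $Y_i=X_i^T\beta_0+\theta(Z_i-U_i)+\varepsilon_i$. Since $\xi$ is invariant in law under sign changes, given $(\sigma,A)$ we have a sample from the stated design with parameters $(\beta_0,f^\theta,g^\theta)$.

Form $\widehat\theta$ from an arbitrary estimator $\widehat f$ as in (A.2). It is a function of $(D,\sigma)$, so it cannot have smaller mean squared error than $\mathbb E(\theta\mid D,\sigma)=t\sigma^T\widehat\omega$. Thus

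$$\mathbb E(\widehat\theta-\theta)^2\ge t^2\,\mathbb E\big(\sigma^T(\widehat\omega-\mathbf 1_A)\big)^2=t^2\,\mathbb E\|\widehat\omega-\mathbf 1_A\|^2\ge\delta_n/32.$$

By (A.2), the event $|\theta|\le L$ contributes to the left side at most 12 times the maximum risk of $\widehat f$. On its complement, $(\widehat\theta-\theta)^2\le4\theta^2\le4\theta^4/L^2$. Moreover, $\mathbb E\theta^4\le3t^4s_0^2=3\delta_n^2$. Hence

$$12R_{f_0}(P)\ge\delta_n/32-12\delta_n^2/L^2\gtrsim\delta_n.$$

The same proof applies to $g_0$. □

### A.2. Proof for Section 2.2

***Proof of Theorem 2.4.*** The lower bounds were proved in Section A.1.2, where the nonparametric terms needed no condition on $X$. For the upper bounds, write $\mu_0=x^T\beta_0+f_0(z)+g_0(u)$, and let $\|\cdot\|_N$ be the empirical $L^2$ norm of the first $N$ observations. All bounds below are uniform over admissible parameters.

*Step 1: comparison of norms.* For $|S|=2s_0$, let $V_S$ be the span of the $x_j$ with $j\in S$ and of the polynomials allowed in $\mathcal V$. We identify functions that agree $P$-almost surely. Since $\delta_n\to0$ and $p\ge2s_0$,

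$$\dim V_S\le2s_0+\alpha+\gamma=o(n),\qquad\log\binom p{2s_0}\le4n\delta_n=o(n).$$

Under $P_0$ we may write $X=\Sigma^{1/2}G$ with $G$ standard Gaussian. Each $v\in V_S$ is then a polynomial of degree at most $d=\max(\alpha,\gamma)$ in the log-concave vector $(G,Z,U)$. By Theorem A.1, for $v\ne0$ and $t>0$,

$$P\big(|v|\le t\sqrt{Pv^2}\big)\le\kappa\,P_0\big(|v|\le t\sqrt{\kappa P_0v^2}\big)\le(Ct)^{1/d}.$$

Let $\Lambda$ be the infimum of $\|v\|_N^2/Pv^2$ over all $S$ and all non-zero $v\in V_S$. Apply Theorem A.2 to an $L^2(P)$-orthonormal basis of each $V_S$ and take a union bound. For large $n$ and all $0<t<1$,

$$\mathbb P(\Lambda\le t)\le\binom p{2s_0}(C't)^{N/(6d)}\le(2C't)^{N/(6d)}.$$

Once $N\ge12d$, integrating this tail gives $\mathbb E\Lambda^{-1}\le4C'$.

*Step 2: the pilot has bounded risk.* Replacing $f_0$ and $g_0$ by their Taylor polynomials gives $v_0\in\mathcal V$ with $|\mu_0-v_0|\le L_1+L_2$. The difference $\Delta=\widetilde v-v_0$ lies in some $V_S$. By the definition of $\widetilde v$,

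$$\|\Delta\|_N\le2\|Y-v_0\|_N\le2(\|\varepsilon\|_N+L_1+L_2).$$

Since $\Lambda$ is independent of the errors,

$$\mathbb E\,P\Delta^2\le4\,\mathbb E\Lambda^{-1}\;\mathbb E(\|\varepsilon\|_N+L_1+L_2)^2\le C. \tag{A.3}$$

*Step 3: the coefficients.* Condition on the first $N$ observations. By (2.2), the mean of $\widehat a_k$ is $P_0(\mu_0e_k)$. This equals $a_k:=\int f_0e_k$, because $P_0$ is a product measure and $\int e_k=0$. The variance of $\widehat a_k$ is at most

$$\frac{2\kappa}n\,P_0\big[(1+(\mu_0-\widetilde v)^2)e_k^2\big]\le\frac Cn\,P_0\big[(1+\Delta^2)e_k^2\big].$$

Write $\Delta=x^Tb+q(z,u)$. The polynomial $q$ lies in a fixed finite dimensional space, so $\sup q^2\le CP_0q^2$. Under $P_0$, the conditional mean of $\Delta^2$ given $(Z,U)$ is therefore

$$b^T\Sigma b+q^2(Z,U)\le CP_0\Delta^2\le C\kappa\,P\Delta^2.$$

As $P_0e_k^2=1$, (A.3) now gives $\mathbb E(\widehat a_k-a_k)^2\le C/n$.

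*Step 4: the bias.* On a cell $I$ of length $1/m$, the Taylor remainder of $f_0$ is bounded by $m^{1/2-\alpha}\big(\int_I(f_0^{(\alpha)})^2\big)^{1/2}$. Hence $f_0$ is within squared $L^2$ distance $L_1^2m^{-2\alpha}$ of the piecewise polynomials. Since $\int f_0=0$, its projection onto them has integral zero and equals $\sum_ka_ke_k$. This sum has fewer than $\alpha m$ terms, so

$$\mathbb E\int(\widehat f-f_0)^2\le\frac{Cm}n+L_1^2m^{-2\alpha}\le C'n^{-2\alpha/(2\alpha+1)}.$$

The proof for $\widehat g$ is the same. In that case $P_0(\mu_0e_k)=\int g_0e_k$ holds because $P_0X=0$ and $\int f_0=0$. □

### A.3. Results on small ball probabilities

The following are Theorem 8 of Carbery and Wright (2001), specialized to the $L^2$ norm, and Theorem 4 of Mourtada (2022). They are used only in Section A.2.

**Theorem A.1.** *There is an absolute constant $C_0$ such that, for every log-concave random vector $V$ and every polynomial $q$ of degree at most $d$ with $\mathbb Eq^2(V)=1$,*

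$$\mathbb P(|q(V)|\le t)\le C_0\,d\,t^{1/d}\qquad\text{for all }t>0.$$

**Theorem A.2.** *Let $V_1,\dots,V_N$ be i.i.d. in $\mathbb R^k$ with $\mathbb EV_1V_1^T=I_k$. Suppose that, for some $C\ge1$ and $a\in(0,1]$, we have $\mathbb P(|b^TV_1|\le t)\le(Ct)^a$ for all unit vectors $b$ and all $t>0$. If $N\ge6k/a$, then*

$$\mathbb P\Big(\lambda_{\min}\Big(\frac1N\sum_{i=1}^NV_iV_i^T\Big)\le t\Big)\le(C't)^{aN/6}\qquad\text{for all }0<t<1,$$

*where $C'=3C^4e^{1+9/a}$.*
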